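# Minimax rates for density derivatives in the GARCH-type model with persistent volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Wei (J. Inequal. Appl. 2019:106) bounded the $L^p$-risk of estimating a density derivative from independent observations of $S=\sigma^2Z$, where $Z$ is a product of $\nu$ uniform variables. We determine how far their rates can be improved when each of $n$ independent volatilities generates a known block of $m$ observations. For densities supported in $[0,1]$ and Besov balls $B^s_{r,q}$ with $s>1/r$, we prove a lower bound that is uniform in $n$ and $m$. A non-adaptive wavelet estimator attains it up to a constant for $1\le p<\infty$, except at two critical values of $p$, where it loses at most a factor $\ln n$. Away from these values, and for $m$ below an explicit power of $n$, the sample is worth $nm^2$, $nm^2\ln(em)$ or $nm^{1+\nu/2}$ independent observations, according as $\nu=1$, $\nu=2$ or $\nu\ge3$. For $r\ge p$ and a fixed total sample size, the best block length lowers the degree of ill-posedness from $\nu$ to $1/2$ if $\nu=1$, and to $1$ if $\nu\ge2$, with a further logarithmic gain if $\nu=2$.

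**Keywords:** GARCH-type model; Lower bound; Repeated observations; Wavelets; Besov spaces

## 1 Introduction

In the GARCH-type model
$$S=\sigma^2Z,\qquad Z=U_1\cdots U_\nu,$$
the volatility $\sigma^2$ has an unknown density $f$ supported in $[0,1]$. The variables $U_1,\dots,U_\nu$ are uniform on $[0,1]$, their number $\nu\ge1$ is known, and all factors are independent. The goal is to estimate the derivative $f^{(d)}$, where $d\ge0$.

Chesneau [4] and Prakasa Rao [15] studied wavelet estimators of $f$ and $f'$ under $L^2$-risk. For $f'\in B^s_{r,q}$ and independent data, Cao and Wei [3] obtained an $L^p$ upper bound with exponent
$$\min\Big\{\frac{s}{2s+2\nu+3},\ \frac{s-1/r+1/p}{2(s-1/r)+2\nu+3}\Big\},$$
up to logarithms, and a lower bound with the second exponent. Pointwise risk is treated in [18], and related multiplicative models in [1, 2]. Dependent data appear in [4, 5], where the aim is to retain the rates of the independent case.

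Volatility is typically persistent, and we ask how much persistence can help. We observe
$$S_{il}=\sigma_i^2Z_{il},\qquad 1\le i\le n,\quad 1\le l\le m, \tag{1}$$
where the $\sigma_i^2$ and $Z_{il}$ are mutually independent copies of $\sigma^2$ and $Z$. Each observation has the same law as in [3], which is the case $m=1$. Put
$$a=a_m=\begin{cases}m,&\nu=1,\\ \sqrt{m\ln(em)},&\nu=2,\\ \sqrt m,&\nu\ge3,\end{cases}\qquad V(\omega)=\min\Big\{e^{\omega^2/a^2},\ \frac{(a+\omega)^{2\nu}}{ma^\nu}\Big\}. \tag{2}$$
Our upper and lower bounds are those of an inverse problem whose noise variance at frequency $\omega$ is $V(\omega)/n$.

The two terms of $V$ have different origins. A block determines $\ln\sigma_i^2$ with precision $1/a$, and deconvolving this error costs the first term. The second comes from blocks in which some $Z_{il}$ lies within about $1/a$ of $1$. For $\nu\ge2$ such blocks become rare as $m$ grows, yet they determine the rate at high frequencies. The main step of the lower bound, Lemma 4.6, shows that nothing else in a block improves on these two sources of information.

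The closest work on replicates is that of Delaigle, Hall and Meister [6]. They use a bounded number of replicates to learn an unknown error law, and recover the rates of the problem without replication. Growing $m$ has been studied for binomial mixtures [13, 16], and the resolution $(m\ln n)^{-1/2}$ of Corollary 3.4 occurs in [16] under Wasserstein loss. The scales $a_m$ are classical in location estimation [11, 17]. The role of an averaged squared characteristic function is known from heteroscedastic deconvolution [7], and our thresholding and packing arguments follow [8, 9]. To our knowledge, the joint dependence of the minimax risk on $n$ and $m$ in (1) is new.

Section 2 introduces the function class and the estimator, and Sect. 3 states the results. Section 4 contains the lemmas, from which the results are derived in Sect. 5.

## 2 Besov ball and estimators

### 2.1 Besov ball

Throughout, $1\le p<\infty$, $1\le r,q\le\infty$, $s>1/r$, $n\ge3$ and $m\ge1$. Let $\mathcal B$ be the set of densities $f$ supported in $[0,1]$ for which $u=f^{(d)}$ satisfies $\|u\|_{B^s_{r,q}(\mathbb R)}\le M$. We assume that this inequality is strict for some $f_0\in\mathcal B$. The members of $\mathcal B$ are continuous and uniformly bounded. The minimax risk in (1) is
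$$R_{n,m}=\inf_{\widehat u}\sup_{f\in\mathcal B}\big(E\|\widehat u-u\|_p^p\big)^{1/p}.$$
We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, $m$, $f$ and the resolution level. We write $A\sim B$ if also $B\lesssim A$. The Fourier transform is $v^{\rm ft}(\xi)=\int v(t)e^{i\xi t}dt$. Set
$$\tau=2s+2d+1,\qquad s'=s-\Big(\frac1r-\frac1p\Big)_+,\qquad p_k=r\Big(1+\frac{s}{d+k+1/2}\Big),$$
and, when $r<p$, $\theta=1-r/p$.

Fix an integer $N>s$, with $N\theta>s$ if $r<p$, and a Daubechies basis of class $C^{N+\nu+d}$. Let $\psi_\lambda$, $\lambda\in\Lambda_j$, be the basis functions of level $j\ge0$ whose supports meet $[0,1]$. The scaling functions are included in level $0$. Then $|\Lambda_j|\lesssim2^j$, and the following facts are standard [10]:
$$\Big\|\sum_{\Lambda_j}c_\lambda\psi_\lambda\Big\|_p\lesssim2^{j(\frac12-\frac1p)}\|c\|_{l_p},\qquad \big\|(\langle v,\psi_\lambda\rangle)_{\Lambda_j}\big\|_{l_r}\lesssim2^{-j(s+\frac12-\frac1r)}\|v\|_{B^s_{r,q}}. \tag{3}$$
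The projections $P_J$ onto all basis functions of level at most $J$ are uniformly bounded on $L^p$. For $f\in\mathcal B$,
$$\|u-P_Ju\|_p\lesssim2^{-Js'},\qquad\|P_Ju\|_{W^N_p}\lesssim2^{J(N-s')}. \tag{4}$$

### 2.2 Frequencies

Let $\rho=m/a^\nu\le1$. The second term of $V$ equals $\rho^{-1}(1+\omega/a)^{2\nu}$. The convex function $t^2-2\nu\ln(1+t)+\ln\rho$ has a unique positive zero, which exceeds $1$. Hence the two terms cross at a point $\omega_c\ge a$, with $\omega_c\sim a\sqrt{\ln(e/\rho)}$, and
$$\begin{gathered}V(\omega)=e^{\omega^2/a^2}\quad(\omega\le\omega_c),\qquad \rho^{-1}\le V(\omega)\sim\frac{\omega^{2\nu}}{ma^\nu}\quad(\omega\ge\omega_c),\\ 1\le V(\omega)\lesssim\omega^{2\nu}\quad(\omega\ge1).\end{gathered} \tag{5}$$

Put $\kappa(\omega)=\omega^\tau V(\omega)/n$, and let $\omega_0\ge1$ solve $\kappa(\omega_0)=1$. If $r<p$, let $\omega_1\ge\omega_0$ solve
$$\kappa(\omega_1)\ln(e\kappa(\omega_1))=\omega_1^{2/r}.$$
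Both solutions are unique by monotonicity. Our rate is
$$\varepsilon_{n,m}=\begin{cases}\omega_0^{-s},&r\ge p,\\[2pt] \displaystyle\max_{\omega_0\le\omega\le\omega_1}\omega^{-s}\big[\kappa(\omega)\ln(e\kappa(\omega))\big]^{\theta/2},&r<p.\end{cases} \tag{6}$$

Let $\omega_*=\omega_0$ if $r\ge p$, and $\omega_*=\omega_1$ otherwise. With $s_0=s+d-1/r>0$, the definitions give
$$\omega_*^{-s'}\le\varepsilon_{n,m},\qquad\kappa(\omega_*)\le\omega_*^{2/r},\qquad\omega_*V(\omega_*)\le n\omega_*^{-2s_0}. \tag{7}$$
Finally, put $\Omega=\min\{\omega_*,\omega_c\}$ and $J=\lfloor\log_2\omega_*\rfloor$.

### 2.3 Estimators

Consider one block and omit the index $i$. Taking logarithms gives
$$Y_l=-\ln S_l=X+W_l,\qquad X=-\ln\sigma^2,$$
where the $W_l$ have density $\gamma(t)=t^{\nu-1}e^{-t}/(\nu-1)!$ for $t\ge0$. If $v\in C^\nu$ is bounded together with its derivatives, integration by parts yields
$$E\big[(1-\partial)^\nu v(x+W_l)\big]=v(x). \tag{8}$$
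This is the inversion formula of [3, 4] on the logarithmic scale. For $\lambda\in\Lambda_j$ set
$$h_\lambda(x)=(-1)^d2^{-jd}\psi_\lambda^{(d)}(e^{-x}),\qquad\text{so that}\qquad\langle u,\psi_\lambda\rangle=2^{jd}Eh_\lambda(X).$$

The constants $m_0$ and $c_0$ below are fixed in Lemma 4.2. If $m<m_0$, we use the statistic $\xi_\lambda=(1-\partial)^\nu h_\lambda(Y_1)$, as in [3]. If $m\ge m_0$, we combine three ingredients.

*A pilot.* Take $m_1=\lceil\ln(e/\rho)\rceil$ disjoint groups of $m_2=\lfloor m/(2m_1)\rfloor$ observations. In each group compute the maximum likelihood estimator of the location $X$, and subtract its bias, which is a known constant. Let $\bar X$ be the average of the results. The error $\Delta=\bar X-X$ is independent of $X$. Write $\Theta(z)=Ee^{iz\Delta}$. Let $\mathcal U$ be the set of unused indices, so that $|\mathcal U|\ge m/2$.

*Deconvolution of the pilot.* Fix a smooth even function $0\le\zeta\le1$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Define real kernels $K$ and $L$ by
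$$K^{\rm ft}(\xi)=\zeta\big(\xi/(c_0\Omega)\big),\qquad L^{\rm ft}=K^{\rm ft}/\Theta.$$
Write $Kh(x)=\int K(t)h(x+t)dt$, and similarly $Lh$. For bounded $h$ we have $E[Lh(\bar X)\mid X]=Kh(X)$.

*Windowed inversion.* Put $\eta(t)=\zeta(c_0at/8)/E\zeta(c_0a\Delta/8)$ and
$$\mathcal Th=\frac1{|\mathcal U|}\sum_{l\in\mathcal U}(1-\partial)^\nu\big[h(\cdot)\,\eta(\cdot-\bar X)\big](Y_l).$$
By (8), $E[\mathcal Th\mid X,\Delta]=h(X)\eta(-\Delta)$. Therefore $E[\mathcal Th\mid X]=h(X)$.

For $\lambda\in\Lambda_j$ and $j\le J$, define
$$\xi_\lambda=\begin{cases}Lh_\lambda(\bar X),&\omega_*<\omega_c,\\ Lh_\lambda(\bar X)+\mathcal T(h_\lambda-Kh_\lambda),&2^j\le\omega_c\le\omega_*,\\ \mathcal Th_\lambda,&2^j>\omega_c.\end{cases} \tag{9}$$

For every $m$, let $\widehat\beta_\lambda$ be $2^{jd}$ times the average of $\xi_\lambda$ over the $n$ blocks. Put
$$V_j=\begin{cases}1+V(\Omega)(2^j/\Omega)^{2N},&2^j\le\Omega,\\ V(2^j),&2^j>\Omega,\end{cases}\qquad\kappa_j=\frac{2^{j\tau}V_j}{n}.$$
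Note that $V_j\le2V(\omega_*)$. Set $t_j=0$ if $r\ge p$ or $\kappa_j\le1$. Otherwise set $t_j=\Upsilon2^{-j(s+1/2)}\sqrt{\kappa_j\ln(e\kappa_j)}$, where $\Upsilon$ is a large constant. The estimator is
$$\widehat u=1_{[0,1]}\sum_{j\le J}\sum_{\lambda\in\Lambda_j}\operatorname{sgn}(\widehat\beta_\lambda)\big(|\widehat\beta_\lambda|-t_j\big)_+\psi_\lambda. \tag{10}$$
It depends on the parameters of $\mathcal B$. We do not address adaptation.

## 3 Results

All statements are made under the assumptions of Sect. 2.1.

**Theorem 3.1.** *If $p\notin\{p_0,p_\nu\}$, the estimator (10) satisfies, uniformly in $n\ge3$ and $m\ge1$,*
$$\sup_{f\in\mathcal B}\big(E\|\widehat u-u\|_p^p\big)^{1/p}\lesssim\varepsilon_{n,m}.$$
*If $p\in\{p_0,p_\nu\}$, the same holds with $\varepsilon_{n,m}\ln n$ on the right.*

The main result is the matching lower bound.

**Theorem 3.2.** *For every $1\le p<\infty$, uniformly in $n\ge3$ and $m\ge1$,*
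$$R_{n,m}\gtrsim\varepsilon_{n,m}.$$

The next three statements make the rate explicit. The first concerns short blocks.

**Corollary 3.3.** *Let $p\notin\{p_0,p_\nu\}$ and $m\le n^\mu$. Here $\mu$ is fixed, with $\mu<1/\tau$ if $\nu=1$ and $\mu<2/(\tau+\nu-2)$ if $\nu\ge2$. With $n_*=nma^\nu$,*
$$R_{n,m}\sim\begin{cases}n_*^{-s/(\tau+2\nu)},&p<p_\nu,\\ (\ln n_*/n_*)^{s'/(\tau+2\nu-2/r)},&p>p_\nu.\end{cases}$$

*Remark 1.* For $d=1$ these are the exponents of [3], with $n$ replaced by $n_*$. Thus $nm$ dependent observations are worth $a^\nu$ times as many independent ones. For $m=1$ the rates have the form known from Gaussian inverse problems [12].

*Remark 2.* The upper bounds of [3] assume that the density $f_S$ of $S$ is bounded. This fails whenever $\nu\ge2$: by Fatou's lemma, $f_S(y)=E[f_Z(y/\sigma^2)/\sigma^2]\to\infty$ as $y\downarrow0$. We do not use that assumption.

**Corollary 3.4.** *Let $r\ge p$. If $a^\tau\ge n$, then $R_{n,m}\sim n^{-s/\tau}$. Otherwise*
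$$R_{n,m}\sim\min\Big\{(nma^\nu)^{-s/(\tau+2\nu)},\ \big[a^2\ln(en/a^\tau)\big]^{-s/2}\Big\}.$$
*In particular, if $\nu\ge3$ and $m\sim n^\mu$, then*
$$R_{n,m}\sim\begin{cases}(nm^{1+\nu/2})^{-s/(\tau+2\nu)},&0\le\mu<\frac2{\tau+\nu-2},\\[2pt] (m\ln n)^{-s/2},&\frac2{\tau+\nu-2}\le\mu<\frac2\tau,\\[2pt] n^{-s/\tau},&\mu\ge\frac2\tau.\end{cases}$$

*Remark 3.* When $r<p$, there is a zone besides the usual dense and sparse ones. Suppose that $\nu\ge3$, $r<p<p_\nu$ and $m\sim n^\mu$, where
$$\frac2{\tau+\nu-2}<\mu<\min\Big\{\frac2\tau,\ \frac2{\tau+\nu-2-2/r}\Big\}.$$
For large $n$ we then have $\omega_0<\omega_c<\omega_1$ and $\omega_0\sim\omega_c\sim\sqrt{m\ln n}$. By (5), the maximum in (6) is attained at $\omega_c$ up to a constant, and
$$R_{n,m}\sim(m\ln n)^{-s/2}\big[n^{-1}m^{(\tau+\nu-2)/2}(\ln n)^{\tau/2+\nu+1}\big]^{\theta/2}.$$
This exceeds both the dense value $\omega_0^{-s}$ and the sparse value $\omega_1^{-s'}$ by a power of $n$.

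**Corollary 3.5.** *Let $r\ge p$. As the total sample size $T$ tends to infinity,*
$$\min_{n\ge3,\ nm\le T}R_{n,m}\sim\begin{cases}T^{-s/(\tau+1)},&\nu=1,\\ (T\ln T)^{-s/(\tau+2)},&\nu=2,\\ T^{-s/(\tau+2)},&\nu\ge3.\end{cases}$$
*If instead $p>p_0$, the same holds after replacing $s,\tau,T$ on the right by $s',\ \tau-2/r,\ T/\ln T$.*

*Remark 4.* Independent data give the denominators $\tau+2\nu$ and $\tau+2\nu-2/r$. Hence persistence improves the exponent in both cases of Corollary 3.5, and for $p>p_0$ it beats the lower bound of [3] by a power of $T$. For $\nu\ge3$ the best rate does not depend on $\nu$.

## 4 Some lemmas

Let $H(t)=E\min\{1,t^2/W_1^2\}$. This function increases, while $H(t)/t^2$ decreases. On $(0,1]$ it is of order $t$, $t^2\ln(e/t)$ or $t^2$, according as $\nu=1$, $\nu=2$ or $\nu\ge3$. Consequently
$$mH(1/a)\sim1,\qquad mH(t)\lesssim1+a^2t^2\quad(t>0). \tag{11}$$

The first lemma uses the classical Hellinger argument of [11].

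**Lemma 4.1.** *The maximum likelihood estimator $\widehat X$ based on $m\ge1$ observations satisfies $P(|\widehat X-X|\ge t)\le Ce^{-ca_mt}$ for all $t>0$.*

*Proof.* Let $\mathcal A(t)=\int\sqrt{\gamma(y)\gamma(y-t)}\,dy$. The likelihood is log-concave. Hence, if $\widehat X\ge X+t$, its value at $X+t$ is at least its value at $X$. Apply Markov's inequality to the square root of the ratio of these values, and argue likewise on the other side. This gives $P(|\widehat X-X|\ge t)\le2\mathcal A(t)^m$.

By Plancherel's formula, for $0<t\le1$,
$$1-\mathcal A(t)=C_\nu\int\frac{1-\cos t\xi}{(1+4\xi^2)^{(\nu+1)/2}}d\xi\gtrsim t^2\int_0^{1/t}\frac{\xi^2\,d\xi}{(1+4\xi^2)^{(\nu+1)/2}}\gtrsim H(t).$$
Thus $\mathcal A(1/a)^m\le e^{-c}$ by (11). As a convolution of log-concave functions, $\mathcal A$ is log-concave, and $\mathcal A(0)=1$. Therefore $\mathcal A(t)^m\le e^{-cat}$ for $t\ge1/a$. For smaller $t$ the claim is trivial. ∎

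**Lemma 4.2.** *There are $c_0\in(0,1]$ and $m_0$ such that, for $m\ge m_0$, we have $m_2\ge1$, $c_0a\ge1$, and $\Theta$ is analytic on the complex disc $|z|\le c_0\omega_c$, where*
$$\big|\ln|\Theta(z)|\big|\le|z|^2/(2c_0^2a^2). \tag{12}$$
*Moreover, $Ee^{c_0a|\Delta|}\le2\sqrt e$, and for every fixed integer $k\ge0$,*
$$|K(t)|+\frac{|L(t)|}{\sqrt{V(\Omega)}}\lesssim\frac{\Omega}{(1+\Omega|t|)^k},\qquad\Big|\int t^kL(t)dt\Big|\lesssim a^{-k}. \tag{13}$$

*Proof.* For large $m$ we have $\sqrt{m_1}\,a_{m_2}\sim a$ and $m_1a_{m_2}\sim\omega_c$. Let $\Delta_1$ be the centred error of one group. By Lemma 4.1,
$$|Ee^{iz\Delta_1}-1|\le C|z|^2/a_{m_2}^2\le\tfrac12\qquad\text{for }|z|\le ca_{m_2}.$$
Since $\Theta(z)=(Ee^{iz\Delta_1/m_1})^{m_1}$, it follows that $|\ln|\Theta(z)||\le C|z|^2/a^2$ for $|z|\le c\omega_c$. Choose $c_0$ small and then $m_0$ large. This gives (12) and $c_0a\ge1$. Taking $z=\pm ic_0a$ gives the exponential moment.

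By (12), $|1/\Theta|\le\sqrt{V(\Omega)}$ on $|z|\le c_0\Omega$. Cauchy's estimates then bound the $k$th derivative of $L^{\rm ft}$ by $C\sqrt{V(\Omega)}\,\Omega^{-k}$. Fourier inversion gives the pointwise bound for $L$, and the bound for $K$ follows by scaling. Finally, $|1/\Theta|\le\sqrt e$ on $|z|\le c_0a$, so its $k$th derivative at $0$ is $O(a^{-k})$. ∎

In particular, $E\zeta(c_0a\Delta/8)\ge1-2\sqrt e\,e^{-2}>1/2$.

For $\omega=2^j$, put $w(t)=\min\{e^{|t|},\omega\}$ and
$$\|h\|_\star=\max\Big\{\omega^{-1/2}\|h\|_\infty,\ \sup_t\big(Eh(X+t)^2/w(t)\big)^{1/2}\Big\}.$$
The weight $w$ is submultiplicative. Hence, for $b\ge2$,
$$\|h(\cdot+t)\|_\star\le w(t)^{1/2}\|h\|_\star,\qquad E|h(X+t)|^b\le\|h\|_\star^b\,\omega^{b/2-1}e^{|t|}. \tag{14}$$
For $\lambda\in\Lambda_j$, we have $|h_\lambda^{(k)}(x)|\lesssim\omega^{k+1/2}1\{e^{-x}\in\operatorname{supp}\psi_\lambda\}$. Also $P(e^{-t}\sigma^2\in\operatorname{supp}\psi_\lambda)\lesssim w(t)/\omega$. Therefore
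$$\|h_\lambda^{(k)}\|_\star\lesssim\omega^k,\qquad0\le k\le N+\nu. \tag{15}$$

**Lemma 4.3.** *Let $m\ge m_0$ and $A(h)=\sum_{k\le\nu}a^{\nu-k}\|h^{(k)}\|_\star$. For all $b\ge2$,*
$$E|\mathcal Th|^b\le(Cb^\nu)^b\Big(\frac{A(h)^2}{ma^\nu}\Big)^{b/2}\Big(\frac\omega\rho\Big)^{b/2-1}.$$

*Proof.* Put $\bar h=\sum_{k\le\nu}a^{\nu-k}|h^{(k)}|$ and $R=|\Delta|+4/(c_0a)$. Leibniz's rule and the support of $\eta$ give
$$|\mathcal Th|\le\frac Cm\sum_{l\in\mathcal U}\bar h(X+W_l)1\{W_l\le R\}.$$
Let $\mathcal N$ count the $l\in\mathcal U$ with $W_l\le R$. Apply Hölder's inequality to the sum and integrate over $X$ using (14):
$$E|\mathcal Th|^b\le\Big(\frac{CA(h)}m\Big)^b\omega^{b/2-1}E\Big[\mathcal N^{b-1}\sum_{l\in\mathcal U}e^{W_l}1\{W_l\le R\}\Big].$$

Condition on $\Delta$. Then $E[e^{W_l}1\{W_l\le R\}\mid\Delta]=R^\nu/\nu!$. The indices other than $l$ contribute to $\mathcal N$ a binomial variable $\mathcal N'$, independent of $W_l$, with mean at most $mR^\nu=\rho(aR)^\nu$. Since $E[e^{\mathcal N'}\mid\Delta]\le e^{2mR^\nu}$, the conditional moment of order $b-1$ of $1+\mathcal N'$ is at most $C^b(b+mR^\nu)^{b-1}$. The last expectation in the display is therefore at most
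$$C^b\rho\,E\big(b+(aR)^\nu\big)^b\le\rho\,(Cb^\nu)^b,$$
by Lemma 4.2. The claim follows because $\rho/m^2=1/(ma^\nu)$. ∎

We need the following form of Rosenthal's inequality [14, Theorem 4.1]. For independent centred variables $X_i$ and $b\ge2$,
$$\Big(E\Big|\sum X_i\Big|^b\Big)^{1/b}\le C\sqrt b\Big(\sum EX_i^2\Big)^{1/2}+Cb\Big(\sum E|X_i|^b\Big)^{1/b},$$
where $C$ is an absolute constant.

**Lemma 4.4.** *Let $\bar\beta_\lambda=E\widehat\beta_\lambda$. Uniformly in $\lambda\in\Lambda_j$, $j\le J$ and $4\le b\le8p\ln(e\omega_*)$,*
$$\big(E|\widehat\beta_\lambda-\bar\beta_\lambda|^b\big)^{1/b}\lesssim2^{jd}\sqrt{bV_j/n}=2^{-j(s+1/2)}\sqrt{b\kappa_j}.$$

*Proof.* Put $\omega=2^j$ and $n'=n\omega_*^{-2s_0}$. We claim that, for all $b\ge2$,
$$E|\xi_\lambda|^b\le(Cb^\nu)^bV_j^{b/2}(n')^{b/2-1}. \tag{16}$$
By (5) and (7), $\omega\le n'$. If $\omega_*\ge\omega_c$, then also $\omega/\rho\le n'$.

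Suppose first that $m<m_0$. Then $V_j\sim\omega^{2\nu}$ and $|\xi_\lambda|\lesssim\omega^{\nu+1/2}$. The density $f_S$ is non-increasing, so $yf_S(y)\le1$. For $k\ge1$,
$$|h_\lambda^{(k)}(-\ln y)|\lesssim\omega^{k+1/2}y\,1\{y\in\operatorname{supp}\psi_\lambda\},$$
and hence $Eh_\lambda^{(k)}(Y_1)^2\lesssim\omega^{2k}$. Also $h_\lambda^2\lesssim\omega\le\omega^{2\nu}$. Thus $E\xi_\lambda^2\lesssim\omega^{2\nu}$, and (16) follows.

Now let $m\ge m_0$. If $\omega>\omega_c$, then $A(h_\lambda)\lesssim(a+\omega)^\nu$ by (15), and Lemma 4.3 gives (16).

It remains to treat $\omega\le\Omega$. Expand $h_\lambda^{(k)}(\cdot+t)$, $k\le\nu$, by Taylor's formula to order $N-1$. By (14) and (15), the remainder has $\star$-norm at most $C|t|^N(1+\Omega|t|)^{1/2}\omega^{N+k}$. The kernel $K$ has integral one, and all its higher moments vanish. Therefore (13) gives
$$\|(h_\lambda-Kh_\lambda)^{(k)}\|_\star\lesssim\omega^k(\omega/\Omega)^N,$$
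$$\|Lh_\lambda\|_\star\lesssim\sum_{k<N}(\omega/a)^k+\sqrt{V(\Omega)}\,(\omega/\Omega)^N\lesssim\sqrt{V_j}.$$
The last step uses $(\Omega/a)^N\lesssim e^{\Omega^2/(2a^2)}=\sqrt{V(\Omega)}$.

Since $Ee^{|\Delta|}\le2\sqrt e$, (14) gives the bound (16) for $Lh_\lambda(\bar X)$. In the second case of (9) we have $\Omega=\omega_c$, so $A(h_\lambda-Kh_\lambda)^2/(ma^\nu)\lesssim V_j$. Lemma 4.3 then bounds the other term. This proves (16).

Rosenthal's inequality now bounds the left side in the lemma by
$$C2^{jd}\sqrt{V_j/n}\,\big(\sqrt b+b^{\nu+1}\omega_*^{-s_0/2}\big).$$
The second term in the bracket is bounded in the stated range of $b$. ∎

**Lemma 4.5.** *The means $\bar\beta_\lambda$ satisfy*
$$\|(\bar\beta_\lambda)_{\Lambda_j}\|_{l_r}\lesssim2^{-j(s+\frac12-\frac1r)}\quad(j\le J),\qquad\Big\|\sum_{j\le J}\sum_{\Lambda_j}\bar\beta_\lambda\psi_\lambda-u\Big\|_{L^p[0,1]}\lesssim\omega_*^{-s'}.$$

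*Proof.* If $m<m_0$ or $\omega_*\ge\omega_c$, the coefficients are unbiased, and (3) and (4) apply.

Otherwise $\Omega=\omega_*$. Put $v_t(y)=e^{(d+1)t}v(e^ty)$ and $\mathcal Kv=\int_{-1}^1K(t)v_t\,dt$. We have
$$\bar\beta_\lambda=\int K(t)\langle u_t,\psi_\lambda\rangle dt,\qquad|\langle u_t,\psi_\lambda\rangle|=2^{jd}|Eh_\lambda(X+t)|\lesssim\Omega^{d+1/2}.$$
By (13), $\bar\beta_\lambda=\langle\mathcal Ku,\psi_\lambda\rangle+O(\Omega^{-k})$ for every fixed $k$. The operator $\mathcal K$ is uniformly bounded on $B^s_{r,q}$, so (3) gives the first claim.

The operator $\mathcal K$ is also uniformly bounded on $L^p$. If $v$ is supported in a fixed bounded set, Taylor's formula in $t$ gives $\|\mathcal Kv-v\|_p\lesssim\Omega^{-N}\|v\|_{W^N_p}$. Splitting $u=P_Ju+(u-P_Ju)$ and using (4), we obtain $\|\mathcal Ku-u\|_p\lesssim\Omega^{-s'}$. On $[0,1]$, the sum in the second claim equals $P_J\mathcal Ku+O(\Omega^{-s})$. Another use of (4) finishes the proof. ∎

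The last two lemmas serve the lower bound. Put $W_*=\min_lW_l$ and $D=(W_l-W_*)_{l\le m}$. Observing a block is equivalent to observing $D$ and $\min_lY_l=X+W_*$. The law of $D$ does not depend on $f$. Given $D$, the variable $W_*$ has density
$$\pi_D(t)=Q_D(t)e^{-mt}\quad(t\ge0),\qquad Q_D(t)=C_D\prod_{l=1}^m(t+D_l)^{\nu-1}. \tag{17}$$

**Lemma 4.6.** *There is $c_1>0$ such that, for all $m\ge1$ and $\xi\in\mathbb R$,*
$$E|\pi_D^{\rm ft}(\xi)|^2\lesssim1/V(c_1|\xi|).$$

*Proof.* *Step 1: the mass of $\pi_D$ near zero.* Put $v=1/a$ and
$$\vartheta_l=v-\frac{(\nu-1)v}{v+W_l},\qquad\Sigma=\sum_l\vartheta_l.$$
The $\vartheta_l$ are bounded, and $E\vartheta_l^2\lesssim H(v)$. We also have $E\vartheta_l\lesssim H(v)$. This is clear for $\nu=1$. For $\nu\ge2$, the identity $EW_l^{-1}=1/(\nu-1)$ gives
$$E\vartheta_l=(\nu-1)v^2E\frac1{W_l(v+W_l)}\lesssim H(v).$$
Hence, by (11),
$$Ee^{2\vartheta_l}\le1+C/m. \tag{18}$$

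Write $\pi_D(t)=t^{\nu-1}e^{\ell(t)}$, and let $l_*$ be the index of the minimum. Since $D_l\le W_l$, for $0<t\le v$ we have
$$-v\ell'(t)=mv-\sum_{l\ne l_*}\frac{(\nu-1)v}{t+D_l}\le\Sigma+\nu-1.$$
Thus $\ell(tx/v)\le\ell(t)+(\Sigma+\nu-1)_+$ whenever $0<x,t\le v$. Rescaling $[0,x]$ to $[0,v]$ gives
$$\int_0^x\pi_D(t)dt\lesssim(ax)^\nu(1+e^\Sigma). \tag{19}$$
For $x>v$ this bound is trivial.

*Step 2: a second moment.* For $x>0$ put
$$\Pi_x=\prod_l\big(1+\min\{1,x^2/W_l^2\}\big)^{\nu-1}.$$
The square of each factor has mean at most $1+CH(x)$. By (11), $E\Pi_x^2\le Ce^{Ca^2x^2}$. The conditional Cauchy–Schwarz inequality and (19) give
$$E\Big(E\big[\Pi_x^{1/2}1\{W_*\le x\}\mid D\big]\Big)^2\lesssim(ax)^\nu\sum_lE\big[1\{W_l\le x\}\,\Pi_x(1+e^\Sigma)\big].$$
In the $l$th summand, bound the $l$th factors of $\Pi_x$ and $e^\Sigma$ by constants. The other factors are independent of $W_l$. Their expectation is at most $Ce^{Ca^2x^2}$, by (18) and the Cauchy–Schwarz inequality. Since $P(W_l\le x)\le x^\nu$, we obtain
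$$E\Big(E\big[\Pi_x^{1/2}1\{W_*\le x\}\mid D\big]\Big)^2\lesssim ma^\nu x^{2\nu}e^{Ca^2x^2}. \tag{20}$$

*Step 3: a change of contour.* We shall take $c_1\le1$, so the lemma is trivial for $|\xi|\le a$. By symmetry, assume $\xi>a$. Put $\bar x=c_1^2\xi/a^2$.

The function $Q_D(z)e^{-mz}$ is entire and decays as $\operatorname{Re}z\to\infty$ in each horizontal strip. We may therefore compute $\pi_D^{\rm ft}(\xi)$ along the path $z(t)=t+i\min\{t,\bar x\}$, $t\ge0$. On this path,
$$\big|e^{i\xi z(t)}Q_D(z(t))e^{-mz(t)}\big|=e^{-\xi\min\{t,\bar x\}}\pi_D(t)\prod_l\Big(1+\frac{\min\{t,\bar x\}^2}{(t+D_l)^2}\Big)^{(\nu-1)/2}.$$
At $t=W_*$, the product is at most $\Pi_x^{1/2}$ whenever $\min\{W_*,\bar x\}\le x$. Cut $[0,\bar x]$ at the points $x_k=\min\{k/\xi,\bar x\}$. This gives
$$|\pi_D^{\rm ft}(\xi)|\le e^{-\xi\bar x}E\big[\Pi_{\bar x}^{1/2}\mid D\big]+\sqrt2\sum_{k\ge1}e^{1-k}E\big[\Pi_{x_k}^{1/2}1\{W_*\le x_k\}\mid D\big].$$
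Now $a^2x_k^2\le c_1^2k$ and $a^2\bar x^2=c_1^2\xi\bar x$. For sufficiently small $c_1$, Minkowski's inequality and (20) yield
$$\big(E|\pi_D^{\rm ft}(\xi)|^2\big)^{1/2}\lesssim e^{-c_1^2\xi^2/(2a^2)}+\frac{\sqrt{ma^\nu}}{\xi^\nu}\sum_{k\ge1}k^\nu e^{-k/2}\lesssim V(c_1\xi)^{-1/2}.\qquad∎$$

Let $P_g$ denote the law of one block when $X$ has density $g$, and let $\mathrm{KL}$ denote the Kullback–Leibler divergence.

**Lemma 4.7.** *Fix a compact interval $I$ and constants $\delta\in(0,1]$ and $c>0$. Suppose that $g\ge c$ at all points within distance $3\delta$ of $I$. Let $\Phi\in C^\infty$ be supported in $I$, put $\varphi=\Phi^{(\nu)}$, and suppose that $g+\varphi\ge0$. Then, uniformly in $m$, $g$ and $\Phi$,*
$$\mathrm{KL}(P_{g+\varphi},P_g)\lesssim\int\frac{|\varphi^{\rm ft}(\xi)|^2}{V(c_1|\xi|)}d\xi+\|\Phi\|_2^2.$$

*Proof.* The divergence is at most the $\chi^2$-divergence
$$E\int\frac{(\varphi*\pi_D)(y)^2}{(g*\pi_D)(y)}dy, \tag{21}$$
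with the convention $0/0=0$. Let $M_D$ be the mode of $\pi_D$. Then $W_*-M_D$ is the error of the maximum likelihood estimator.

Call $D$ *regular* if $P(|W_*-M_D|\le\delta\mid D)\ge1/2$. If $D$ is regular and $\operatorname{dist}(y-M_D,I)\le2\delta$, then $(g*\pi_D)(y)\ge c/2$. By Plancherel's formula and Lemma 4.6, these pairs $(D,y)$ contribute at most a constant times the first term of the claim.

For the remaining pairs, put $v_0=\delta/m$. The polynomial $Q_D$ has non-negative coefficients, so $0\le Q_D^{(k)}(t)\le k!\,v^{-k}Q_D(t+v)$ for $t\ge0$ and $v>0$. Hence
$$|\pi_D^{(k)}(t)|\lesssim m^k\pi_D(t+v),\qquad t\ge0,\quad k\le\nu,\quad v_0/2\le v\le v_0, \tag{22}$$
where derivatives at $0$ are taken from the right. Since $t^{\nu-1}$ divides $Q_D$, integration by parts gives
$$(\varphi*\pi_D)(y)=\pi_D^{(\nu-1)}(0)\Phi(y)+\int_0^\infty\Phi(y-t)\pi_D^{(\nu)}(t)dt.$$
Use (22) averaged over $v$ for the first term, and with $v=v_0$ for the second. This gives
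$$|(\varphi*\pi_D)(y)|\lesssim m^\nu\int\big|\Phi\big(y-(t-v_0)_+\big)\big|\,\pi_D(t)dt.$$
Where the integrand is non-zero, $\operatorname{dist}(y-t,I)\le\delta$ and hence $g(y-t)\ge c$. By the Cauchy–Schwarz inequality,
$$\frac{(\varphi*\pi_D)(y)^2}{(g*\pi_D)(y)}\lesssim m^{2\nu}\int\Phi\big(y-(t-v_0)_+\big)^2\pi_D(t)dt.$$

For a remaining pair, a non-zero integrand forces either that $D$ is not regular or that $|t-M_D|>\delta$. By Markov's inequality, the first event has probability at most $2P(|W_*-M_D|>\delta)$. Integrate first in $y$ and apply Lemma 4.1. The remaining part of (21) is then at most
$$Cm^{2\nu}e^{-c'a\delta}\|\Phi\|_2^2\lesssim\|\Phi\|_2^2,$$
because $a\ge\sqrt m$. ∎

## 5 Proofs of results

### 5.1 Proof of upper bound

*Proof of Theorem 3.1.* Let $\widetilde\beta_\lambda$ be the thresholded coefficients in (10), and put
$$\mathcal E_j=\Big(2^{j(p/2-1)}\sum_{\Lambda_j}E|\widetilde\beta_\lambda-\bar\beta_\lambda|^p\Big)^{1/p}.$$
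By (3), (7) and Lemma 4.5, the risk is at most $C\varepsilon_{n,m}+C\sum_{j\le J}\mathcal E_j$.

When $t_j=0$, Lemma 4.4 with $b=4p$ gives
$$\mathcal E_j\lesssim2^{-js}\sqrt{\kappa_j}=2^{j(d+1/2)}\sqrt{V_j/n}. \tag{23}$$
If $r\ge p$, this holds at every level, and $V_j\le2V(\omega_0)$. The sum is then $O(\omega_0^{-s})$, as required.

Let $r<p$ and $\kappa_j>1$, and write $z_\lambda=\widehat\beta_\lambda-\bar\beta_\lambda$. Soft thresholding satisfies
$$|\widetilde\beta_\lambda-\bar\beta_\lambda|\le\min\{|\bar\beta_\lambda|,2t_j\}+(|z_\lambda|-t_j)_+.$$
Take $b=4p\ln(e\kappa_j)$. This is admissible in Lemma 4.4, since $\kappa_j\le2\omega_*^2$. For large $\Upsilon$ we get $E|z_\lambda|^b\le(t_j/e)^b$, and therefore
$$E(|z_\lambda|-t_j)_+^p\le t_j^pe^{-b}\lesssim2^{-j(s+1/2)p}.$$
By Lemma 4.5,
$$\sum_{\Lambda_j}\min\{|\bar\beta_\lambda|,2t_j\}^p\lesssim t_j^{p-r}\,2^{j-jr(s+1/2)}.$$
Together with (23), these bounds give, at every level,
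$$\mathcal E_j\lesssim2^{-js}F(\kappa_j),\qquad F(x)=\begin{cases}\sqrt x,&x\le1,\\ [x\ln(ex)]^{\theta/2},&x>1.\end{cases}$$
The function $F$ is increasing, and $F(x+y)\lesssim F(x)+F(y)$. Moreover, $\omega^{-s}F(\kappa(\omega))$ increases on $[1,\omega_0]$. By (6),
$$\omega^{-s}F(\kappa(\omega))\le\varepsilon_{n,m},\qquad1\le\omega\le\omega_1. \tag{24}$$

By the definition of $V_j$ and (5), it suffices to bound three sums of terms $2^{-js}F(x_j)$:

1. $x_j=2^{j\tau}/n$, over $2^j\le\Omega$;
2. $x_j=\kappa(\Omega)(2^j/\Omega)^{\tau+2N}$, over $2^j\le\Omega$;
3. $x_j=2^{j(\tau+2\nu)}/(nma^\nu)$, over $\omega_c<2^j\le\omega_1$.

In each case $x_j$ is proportional to $2^{j(\tau+2k)}$, with $k=0$, $N$ or $\nu$. While $x_j\le1$, the terms grow geometrically. Once $x_j>1$, they are proportional to
$$2^{je_k}[\ln(ex_j)]^{\theta/2},\qquad e_k=\theta(\tau/2+k)-s,$$
and $1\le\ln(ex_{j+i})/\ln(ex_j)\le1+Ci$ for $i\ge0$. Hence, if $e_k\ne0$, the sum is at most a constant times its largest term.

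In the first and third sums, every term is $O(\varepsilon_{n,m})$ by (24). In the second, $e_N>0$ by the choice of $N$, so every term is at most $\Omega^{-s}F(\kappa(\Omega))\le\varepsilon_{n,m}$. Since $e_k=0$ exactly when $p=p_k$, the first claim follows. The second follows because there are $O(\ln n)$ levels. ∎

### 5.2 Proof of lower bound

*Proof of Theorem 3.2.* If $r\ge p$, take $\omega=\omega_0$ and $B=1$. If $r<p$, take a maximizer $\omega$ in (6) and $B=[\kappa(\omega)\ln(e\kappa(\omega))]^{r/2}$. In both cases,
$$1\le B\le\omega,\qquad\frac{B^{2/r}}{\kappa(\omega)}\le2\ln(eB),\qquad\varepsilon_{n,m}=\omega^{-s}B^{1/r-1/p}. \tag{25}$$

*Construction.* The density $g_0(x)=e^{-x}f_0(e^{-x})$ is continuous. Choose a compact interval $I\subset(0,\infty)$ and $\delta\in(0,1]$, $c>0$ such that $g_0\ge2c$ within distance $3\delta$ of $I$. Choose a smooth function $\chi$, supported in $I$, that equals $1$ on a neighbourhood of a smaller closed interval $I_0$.

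The Fourier transform of the Meyer wavelet is smooth, compactly supported, and zero on $[-1,1]$. Hence there is a real Schwartz function $\Psi$ such that $\Psi^{(\nu+d)}$ is the Meyer wavelet and $\Psi^{\rm ft}=0$ on $[-1,1]$.

Let $\bar\omega=A\omega$, where $A\ge1/c_1$ is a large constant. Among the integers $k$ with $k/\bar\omega\in I_0$, select $G=\lceil\omega/B\rceil$ disjoint groups of $B'=4\lceil B\rceil$ integers each. This is possible because $GB'\le16\omega$. For a choice $\mathbf k=(k_1,\dots,k_G)$ of one integer from each group, put
$$\widetilde\Phi_{\mathbf k}(x)=\alpha\bar\omega^{-\nu-d}\sum_{i=1}^G\Psi(\bar\omega x-k_i),\qquad\alpha=c_2\omega^{-s}B^{1/r},$$
$$\Phi_{\mathbf k}=\chi\widetilde\Phi_{\mathbf k},\qquad g_{\mathbf k}=g_0+\Phi_{\mathbf k}^{(\nu)},\qquad f_{\mathbf k}(y)=g_{\mathbf k}(-\ln y)/y\quad(y>0).$$
The small constant $c_2$ is chosen after $A$. Since $\Psi$ is a Schwartz function,
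$$(1-\chi)\Psi(\bar\omega\cdot-k_i)=O(\bar\omega^{-l}) \tag{26}$$
in every fixed Sobolev norm, for every fixed $l$.

*Membership in $\mathcal B$.* The perturbation $\Phi_{\mathbf k}^{(\nu)}$ has integral zero. Its supremum norm is $O(\alpha)=O(c_2)$, because $B\le\omega$ and $s>1/r$. For small $c_2$, therefore, $g_{\mathbf k}$ is a density and is at least $c$ within distance $3\delta$ of $I$.

On functions supported in $I$, the map $\varphi\mapsto\varphi(-\ln y)/y$ preserves each Sobolev norm up to constants. Consequently,
$$\|f_{\mathbf k}^{(d)}-f_0^{(d)}\|_{W^l_r}\lesssim\alpha\bar\omega^lB^{-1/r},\qquad l=0,N.$$
The interpolation inequality $\|v\|_{B^s_{r,q}}\lesssim\|v\|_r^{1-s/N}\|v\|_{W^N_r}^{s/N}$ bounds the Besov norm of this difference by $Cc_2A^s$. Hence $f_{\mathbf k}\in\mathcal B$ for small $c_2$.

*Separation.* Let $\mathrm{Ham}(\mathbf k,\mathbf k')$ be the number of differing coordinates. The integer translates of the Meyer wavelet are $L^p$-stable, that is, the $L^p$ norm of a linear combination is comparable to the $l_p$ norm of its coefficients. By Poincaré's inequality, the change of variables and (26), for large $A$,
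$$\|f_{\mathbf k}^{(d)}-f_{\mathbf k'}^{(d)}\|_p^p\gtrsim\|(\Phi_{\mathbf k}-\Phi_{\mathbf k'})^{(\nu+d)}\|_p^p\gtrsim\frac{\alpha^p}{\bar\omega}\,\mathrm{Ham}(\mathbf k,\mathbf k'). \tag{27}$$

*Divergence.* Let $\mathbf k$ and $\mathbf k'$ differ in one coordinate. Put $\Phi=\Phi_{\mathbf k}-\Phi_{\mathbf k'}$ and $\widetilde\Phi=\widetilde\Phi_{\mathbf k}-\widetilde\Phi_{\mathbf k'}$. Then
$$\|\widetilde\Phi^{(\nu)}\|_2^2\lesssim\alpha^2\omega^{-2d-1},\qquad\|\Phi\|_2^2+\|(\Phi-\widetilde\Phi)^{(\nu)}\|_2^2\lesssim\alpha^2\omega^{-2d-1-2\nu}.$$
The Fourier transform of $\widetilde\Phi$ is supported in $|\xi|\ge\bar\omega$, where $V(c_1|\xi|)\ge V(\omega)$. Also $V\ge1$ and $V(\omega)\lesssim\omega^{2\nu}$. Lemma 4.7 and (25) now give
$$n\,\mathrm{KL}(P_{g_{\mathbf k}},P_{g_{\mathbf k'}})\le\frac{Cn\alpha^2}{\omega^{2d+1}V(\omega)}=\frac{Cc_2^2B^{2/r}}{\kappa(\omega)}\le\frac14\ln B'$$
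for small $c_2$.

*Conclusion.* Let $\mathbf k$ be uniformly distributed. Given any estimator $\widehat u$, let $\widehat{\mathbf k}$ minimize $\|\widehat u-f_{\mathbf k}^{(d)}\|_p$. Condition on all coordinates except $k_i$. Fano's inequality gives
$$P(\widehat k_i\ne k_i)\ge1-\frac{\frac14\ln B'+\ln2}{\ln B'}\ge\frac14.$$
Thus $E\,\mathrm{Ham}(\widehat{\mathbf k},\mathbf k)\ge G/4$. By (27), the triangle inequality and (25),
$$\sup_{f\in\mathcal B}E\|\widehat u-u\|_p^p\gtrsim\frac{\alpha^pG}{\bar\omega}\gtrsim\frac{\alpha^p}B\gtrsim\varepsilon_{n,m}^p.\qquad∎$$

### 5.3 Proofs of corollaries

By the two theorems, it suffices to evaluate $\varepsilon_{n,m}$. For $r<p$, the definition of $\omega_1$ implies
$$\omega_1^{\tau-2/r}\ln(e\omega_1)\,V(\omega_1)\sim n. \tag{28}$$

*Proof of Corollary 3.3.* The condition on $\mu$ gives
$$\kappa(\omega_c)\lesssim\frac{a^{\tau+\nu}(\ln(em))^C}{mn}\to0.$$
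Hence $\omega_0\ge\omega_c$ for large $n$, and $\kappa(\omega)\sim\omega^{\tau+2\nu}/n_*$ for $\omega\ge\omega_0$.

If $p<p_\nu$, then either $r\ge p$ or $e_\nu<0$. In both cases $\varepsilon_{n,m}\sim\omega_0^{-s}$, with $\omega_0\sim n_*^{1/(\tau+2\nu)}$. If $p>p_\nu$, then $e_\nu>0$ and $\varepsilon_{n,m}\sim\omega_1^{-s'}$, and (28) gives the claim. The finitely many remaining pairs $(n,m)$ affect only the constants. ∎

*Proof of Corollary 3.4.* If $a^\tau\ge n$, then $\omega_0\le a$ and $V(\omega_0)\sim1$, so $\omega_0\sim n^{1/\tau}$.

Otherwise write $\omega_0=\max\{\omega',\omega''\}$, where
$$(\omega')^\tau e^{(\omega'/a)^2}=n,\qquad(\omega'')^\tau(a+\omega'')^{2\nu}=nma^\nu.$$
Here $\omega'\sim a\sqrt{\ln(en/a^\tau)}$ and $\omega''\le(nma^\nu)^{1/(\tau+2\nu)}\le a+\omega''$. Since $\omega'\gtrsim a$, the formula follows. Substituting $m\sim n^\mu$ gives the three regimes. ∎

*Proof of Corollary 3.5.* We first note that
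$$mV(\omega)\gtrsim1/H(1/\omega)\qquad(m\ge1,\ \omega\ge1). \tag{29}$$
For $\omega\le a$, this follows from (11) and the monotonicity of $H$. For $\omega>a$, use also $V(\omega)\ge(\omega/a)^2$ and $H(1/a)\le(\omega/a)^2H(1/\omega)$.

Let $r\ge p$, and let $\omega_T$ solve $\omega_T^\tau=TH(1/\omega_T)$. Then $\omega_T$ is of order $T^{1/(\tau+1)}$, $(T\ln T)^{1/(\tau+2)}$ or $T^{1/(\tau+2)}$ in the three cases. If $nm\le T$, then $\omega_0^\tau mV(\omega_0)\le T$, and (29) gives $\omega_0\lesssim\omega_T$.

Conversely, take $m=\lceil1/H(1/\omega_T)\rceil$ and $n=\lfloor T/m\rfloor$. Then $a\sim\omega_T$ and $n\sim\omega_T^\tau$, so $\omega_0\sim\omega_T$.

If $p>p_0$, then $e_0>0$, and the function maximized in (6) is increasing. Thus $\varepsilon_{n,m}=\omega_1^{-s'}$. By (28), the same argument applies to $\omega_1$, with $\omega^\tau$ replaced by $\omega^{\tau-2/r}\ln(e\omega)$. ∎
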